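# Exact Ranks and Rank-Based Statistics by Asynchronous Gossip at the Conductance Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-based methods protect decentralized inference from corrupted data, but the number of gossip iterations they require has remained unclear. We study this question in the asynchronous pairwise model with $O(\log n)$-bit messages. On every connected graph with conductance $\Phi$, we compute all $n$ ranks, and hence every rank statistic and $L$-statistic, exactly in $\tilde O(1/\Phi+n^{3/2})$ iterations. Up to logarithmic factors, the first term is necessary for ranking on every graph, and the second on every graph of linear minimum degree. These lower bounds allow arbitrary coding and unlimited memory. Exact ranking is therefore faster than standard gossip averaging on a grid, and polynomially slower on the complete graph. We also give an algorithm that needs no knowledge of the topology. Finally, we show that on the complete graph the exact Wilcoxon statistic is polynomially cheaper than the ranks that define it.

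## I. Introduction

In a gossip network, each device holds one observation and talks from time to time to a random neighbor. Means are well understood in this setting: pairwise averaging converges in about $1/c$ iterations, where $c$ is the spectral gap of the network [3]. A single corrupted observation can ruin a mean, however, and robust procedures rely on ranks instead.

Van Elst, Colin and Clémençon [1], [2] brought these procedures to the gossip setting. Each node estimates its rank with GoRank, and the network averages the resulting scores. Their bound on the error of a central rank is of order $n^{3/2}/\sqrt{ct}$ after $t$ iterations, so it identifies the rank only when $t\gtrsim n^3/c$. The earlier algorithm of Chiuso et al. [4] is eventually exact, but came without a rate on general graphs. On the complete graph, a single quantile costs $\tilde O(n)$ contacts [5], [6]. For all ranks, Haeupler, Mohapatra and Su [6, footnote 1] knew nothing better than $O(n^2)$ contacts and expected this to be optimal in their push/pull model. Unlike that model, the pairwise model used here lets a message depend on its recipient.

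When nodes choose which edges to use, sorting reduces to the classical problem of permutation routing [7]–[10]. This essentially covers gossip on graphs of bounded degree, where each edge is soon activated again. At degree $d$, however, a packet may wait for about $d$ local activations at every hop of a prescribed path. We show that this multiplicative loss can be replaced by an additive $\sqrt n$ activations per node, and that the additive term is unavoidable.

The paper makes four contributions.

- We rank exactly in $\tilde O(1/\Phi+n^{3/2})$ iterations on every known graph, with short messages and no global clock.
- We prove that ranking needs $\tilde\Omega(1/\Phi+n\sqrt{d_{\min}})$ iterations on every graph. This determines the optimal time whenever the graph is poorly connected, has small degrees, or has linear minimum degree.
- We rank exactly in $\tilde O(\sqrt n/c)$ iterations without knowledge of the topology. The factor $\sqrt n$ is optimal.
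- On the complete graph, we compute the exact Wilcoxon statistic in $\tilde O(n^{10/7})$ iterations, whereas ranking needs $\tilde\Theta(n^{3/2})$.

The table gives some consequences, up to logarithmic factors.

| Graph | Averaging time $1/c$ | Optimal ranking time |
|---|---|---|
| Cycle | $n^3$ | $n^2$ |
| Square grid | $n^2$ | $n^{3/2}$ |
| Ring of $\sqrt n$ equal groups, consecutive groups fully joined | $n^2$ | $n^{3/2}$ |
| Bounded-degree expander | $n$ | $n$ |
| Complete graph | $n$ | $n^{3/2}$ |

Section II fixes the model. Section III presents the main algorithm and Section IV the lower bounds. Section V treats unknown graphs, and Section VI the Wilcoxon statistic. The remaining proofs follow the conclusion, in a technical appendix.

## II. Preliminaries

**Notation.** The network is a connected graph $\mathcal G=(V,E)$ with $V=[n]$ and degrees $d_x\in[d_{\min},d_{\max}]$. Throughout, $n$ exceeds an absolute constant. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide absolute constants and absolute powers of $\log n$. "With high probability" (w.h.p.) means with probability at least $1-1/n$.

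**Setup.** As in [1], [3], each node has a Poisson clock of rate 1 and contacts a uniformly random neighbor when it rings. An iteration is one contact. It activates the edge $xy$ with probability
$$p_{xy}=\frac{q_{xy}}n,\qquad q_{xy}=\frac1{d_x}+\frac1{d_y}.$$
Thus $q_{xy}$ is the activation rate in continuous time. Put $\nu_x=\sum_yq_{xy}\ge1$. Let $c$ be the spectral gap of the Laplacian with weights $p_{xy}$, and define the conductance
$$\Phi=\min_{0<|S|\le n/2}\frac{p(\partial S)}{|S|},\qquad p(\partial S)=\sum_{x\in S,\,y\notin S}p_{xy}.$$
Testing indicator vectors and singletons gives $c/2\le\Phi\le2/n$.

During a contact, the two nodes hold a two-way conversation of at most $b$ bits. We take $b=C\log_2n$ for a large constant $C$. An observation or a partial sum counts as one word of $O(\log n)$ bits. Nodes know $n$, their own index and those of their neighbors. Local memory and computation are unrestricted.

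**Exact computation of rank-based statistics.** Node $k$ holds $X_k$, and there are no ties. The targets are
$$r_k=1+\sum_{l}\mathbb I_{\{X_k>X_l\}},\qquad T_n=\sum_{k}f(r_k)\,g(X_k).$$
This is the class of statistics studied in [1]. Let $t^*(\mathcal G)$ be the least $t$ such that some algorithm, on every input, gives all nodes their ranks after $t$ iterations with probability at least $9/10$. The algorithm may depend on $\mathcal G$.

**Tokens and stages.** We describe algorithms through an *ideal process* without bandwidth conflicts. A *token* is a short message held by a node. A token at $x$ gives each neighbor $y$ a weight $\omega(y)\ge0$, and *fires* along $(x,y)$ at rate $q_{xy}\omega(y)$, independently of other tokens. On firing, it may move to $y$, create a token at $y$, query $y$, or just update itself. Adding $1/(\theta\nu_x)$ to every weight gives it an exponential timer of mean $\theta$.

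A *family* is a token together with its descendants. Its *load* on $(x,y)$ is the total weight that its tokens at $x$ give to $y$. For $1\le\tau\le n^4$, a *stage of cost $\tau$* consists of at most $n^2$ independent families, with $\tilde O(\tau)$ starting at each node, such that:

- **(S1)** With probability at least $1-n^{-5}$, a given family has load $\tilde O(1)$ on all edges at all times.
- **(S2)** The expected total number of firings along each $(x,y)$ is $\tilde O(\tau)\,q_{xy}$.
- **(S3)** For some $D=\tilde O(\tau)$, with probability at least $1-n^{-2}$, the task of the stage is complete once every family has run for time $D$.

A stage may depend on the results of earlier stages. These conditions are then understood conditionally on those results.

**Lemma 1.** *A sequence of $\tilde O(1)$ stages of cost $\tau$ can be executed in $\tilde O(n\tau)$ gossip iterations, without a global clock, with failure probability $\tilde O(n^{-2})$.*

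## III. Exact Ranking at the Conductance Limit

**Theorem 1 (Exact ranking on every graph).** *For every connected graph, there is an asynchronous gossip algorithm that w.h.p. gives every node $k$ both $r_k$ and $T_n$ within*
$$\tilde O\!\left(\frac1\Phi+n\min\{d_{\max},\sqrt n\}\right)\ \text{iterations}.$$

The rest of this section proves the theorem. Set
$$R=\frac1{n\Phi},\qquad \tau=R\ln(2n)+\min\{d_{\max},\sqrt n\}.$$
It suffices to construct, for each permutation $\pi$, a stage of cost $\tau$ that carries one message from every $x$ to $\pi(x)$. Indeed, Batcher's network [16] sorts with $O(\log^2n)$ layers of disjoint compare-exchange operations, and each layer is one such stage. Undoing the recorded exchanges returns every rank to its owner. Summation and broadcast along a binary tree then give $T_n$ in $O(\log n)$ further stages, and Lemma 1 applies.

The first ingredient is a walk that mixes in time $\tilde O(R)$ while using every edge at nearly its natural rate. Lifted chains that reach the conductance limit go back to Chen, Lovász and Pak [12]. We need one with few layers and with two-sided bounds on its rates. We build it with the projection argument of the cut-matching game [13], [14].

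**Lemma 2.** *There is a continuous-time Markov chain on $O(\log^2n)$ copies of $V$, called layers, with the following properties. Each transition either changes the layer at a fixed node, or crosses an edge $xy$ within a layer at a rate in $[q_{xy}/2,\,3q_{xy}/2]$. In one base layer, identified with $V$, the chain is killed at rate $1/\tau$.*

*Let $w(a,a')$ be the transition rates and $\rho(a)$ the total rate out of $a$, including killing. Let $\Gamma(a,a')$ be the expected time spent at $a'$ starting from $a$. For some $\tau'$ with $18\tau\le\tau'=\tilde O(\tau)$:*

*(a) All row and column sums of $\Gamma$ are at most $\tau'$. If $a$ lies over the node $x$, then $\nu_x\le\rho(a)\le\tilde O(\nu_x)$.*

*(b) We have $\tau/(6n)\le\Gamma(a,u)\le\tau$ for every state $a$ and every $u\in V$.*

*(c) The matrix $(\Gamma(x,u)/\tau)_{x,u\in V}$, which gives the law of the killing location, is symmetric and stochastic. Its nontrivial eigenvalues lie in $[0,1/2]$.*

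*(d) If $a$ lies over a node of degree at least $\tau'$, then $\Gamma(a,a')\le3$ for all $a'$.*

We next condition the chain to be killed at a destination $u$. Put $h(a)=\Gamma(a,u)$ and call $z(a,a')=h(a')/h(a)$ the *tilt* of a transition. Since
$$\rho(a)h(a)=\sum_{a'}w(a,a')h(a')+\mathbb I_{\{a=u\}},$$
the Doob transform
$$Q(a,a')=\frac{w(a,a')\,z(a,a')}{\rho(a)}$$
is a discrete-time chain that can stop only at $u$. We call it the *bridge*.

**Lemma 3.** *Start the bridge in the base layer, with probability at most $2/n$ at each node. Its expected number of visits to $a$ is at most $12(\tau'/\tau)\rho(a)\Gamma(a,u)$. Its expected number of transitions with tilt above $4$ is at most $2\ell$, where $\ell=1+\ln(6n)$.*

We divide the transitions across an edge $xy$ into three types:

- *gentle*, if the tilt is at most $4$;
- *steep*, if the tilt exceeds $4$ and $q_{xy}\ge1/\tau'$;
- *rare*, if the tilt exceeds $4$ and $q_{xy}<1/\tau'$.

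For gentle transitions, a token can use whichever edge is activated. There are few steep transitions, so it can wait for them. It cannot afford to wait for a rare one. It therefore leaves dormant copies, called *seeds*, along its trail, and these all wait in parallel.

Both endpoints of a rare transition have degree above $\tau'$. Such transitions thus exist only if $\tau\ge\sqrt n$, and Lemma 2(b),(d) bound their tilt by
$$z\le18n/\tau\le18\tau\le\tau'.\tag{1}$$
This is where $\sqrt n$ enters: waiting for time $\tau$ compensates for a tilt of order $n/\tau$.

> **Algorithm 1: GoBridge, one attempt to carry a message to $u$**
>
> **Init:** Starting at the source, run the chain of Lemma 2 until it is killed, $\lceil\log_2n\rceil$ times in succession. Use weights $w/q$ for edges, and timers for layer changes and killing. The token then becomes a *walker* of generation $0$.
>
> **On each visit of a walker to a state $a$:**
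>
> 1. If $a$ has rare transitions and the generation is below $\gamma=\lceil8\ell\rceil$, plant a seed with an exponential lifetime of mean $\tau'$. While alive, for each rare $(a,a')$, the seed creates walkers of the next generation at $a'$ at rate $Q(a,a')/\tau'$.
> 2. Independently, draw the next step of the bridge.
>    - If it is the stop, deliver the message.
>    - If it changes the layer, perform it at once.
>    - If it is steep, give its edge weight $1$ and wait to cross it.
>    - If it is rare, delete the walker.
>    - If it is gentle, let every gentle $(a,a')$ fire at rate $\rho(a)Q(a,a')$ and follow the first that fires.

The initialization is the randomization step of Valiant and Brebner [15]. The seeds replace deleted walkers exactly in expectation. The resulting branching process is at most critical, which keeps the traffic under control.

**Lemma 4.** *Launching $\tilde O(1)$ independent copies of Algorithm 1 from each $x$ to $\pi(x)$ is a stage of cost $\tau$ that delivers all messages.*

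Together with the reduction above, Lemma 4 proves Theorem 1. ∎

## IV. Lower Bounds

**Theorem 2 (Two obstructions to ranking).** *Let $b\ge\log_2n$. Even with shared randomness and a global clock,*
$$t^*(\mathcal G)\ge\frac1{4b\Phi},\qquad\text{and, if }d_{\min}\ge4,\qquad t^*(\mathcal G)\ge10^{-4}\,n\sqrt{d_{\min}/b}.$$

**Corollary 1.** *If $\Phi\le n^{-3/2}$ or $d_{\max}=\tilde O(1)$, then $t^*(\mathcal G)=\tilde\Theta(1/\Phi)$. If $d_{\min}=\tilde\Omega(n)$, then $t^*(\mathcal G)=\tilde\Theta(1/\Phi+n^{3/2})$.*

Both bounds use $m$ disjoint pairs of nodes. In pair $j$, a *listener* holds $3j$ and its partner holds $3j+\varepsilon_j$, where the $\varepsilon_j$ are independent uniform signs. All other nodes hold fixed larger values. The rank of listener $j$ determines $\varepsilon_j$.

By averaging, we fix all randomness other than the input $X$ and the activated edges $e_1,\dots,e_t$. This includes the contact times and, for each iteration and edge, which endpoint would initiate the contact.

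The first bound is a cut argument in the spirit of [17]. Let the listeners form a set $S$ attaining $\Phi$. Given the edge sequence, their outputs are functions of the conversations across $\partial S$. These have conditional entropy at most $2bt\,p(\partial S)$ bits. Each sign is recovered with probability at least $9/10$, which requires at least half a bit of information per sign. Hence $2bt\,p(\partial S)\ge|S|/2$.

For the second bound, write $d=d_{\min}$, take $m=\lfloor n/2\rfloor$, and suppose $t\le10^{-4}n\sqrt{d/b}$. We introduce an observer who inspects a sparse random sample of node states, an idea related to Montanari's pinning argument [18].

Let $V_y(s)$ be the history of node $y$ after iteration $s$. It consists of $X_y$ and of the iteration number, partner and transcript of each of its contacts. Put $\beta=4/(nd)$, so that $p_e\le\beta/2$ for every edge. Independently at each iteration $s$, the observer draws $A_s$, equal to each node with probability $\beta$ and blank otherwise. It records $O_s=(A_s,V_{A_s}(s-1))$. Write $O=(O_1,\dots,O_t)$ and $\mathcal F_s=(X,e_1,\dots,e_s)$, and define
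$$\zeta_s(e)=\frac{\mathbb P(e_s=e\mid\mathcal F_{s-1},O_{>s})}{p_e},\qquad \kappa_u=\sum_{s=1}^t\sum_{e\ni u}p_e\,\mathbb E\,\varphi(\zeta_s(e)),$$
where $\varphi(\zeta)=\zeta\ln\zeta-\zeta+1\ge0$. Information is measured in nats from now on.

**Lemma 5.** *With $K=\beta t(2n+16bt)$, we have $I(X;O)\le K$ and $\sum_u\kappa_u\le2K$.*

The same record $O$ can be used to *simulate* every listener $u$. The simulation starts from $X_u$, which is deterministic. When $A_s=y$ is a neighbor of $u$, a fresh coin of bias $\alpha_y=p_{uy}/\beta$ decides whether the simulated node holds a conversation with the recorded copy of $y$. The algorithm is extended arbitrarily to histories that cannot occur.

The real node influences its later partners, while the simulated node does not. The next lemma bounds the effect of this difference.

**Lemma 6.** *The error probabilities of the real and simulated listener satisfy $\mathrm{err}_u\ge\mathrm{sim}_u^2-6\kappa_u$.*

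Our assumption on $t$ gives $K\le m/200$. Since the signs are independent, $\sum_jI(\varepsilon_j;O)\le K$. By Pinsker's and Jensen's inequalities, the average of $\mathrm{sim}_u$ over the listeners is at least $1/2-\sqrt{K/(2m)}\ge0.45$. The average of $\mathrm{err}_u$ is then at least $0.45^2-12/200>1/10$. This proves Theorem 2. ∎

## V. Ranking Without Knowledge of the Graph

GoBridge uses the matrix $\Gamma$, which depends on the topology. We now assume that the nodes know only $c$, up to a constant factor, in addition to their local information.

**Theorem 3 (Unknown topology).** *A single asynchronous algorithm computes all ranks and $T_n$ w.h.p. within $\tilde O(\sqrt n/c)$ iterations on every connected graph.*

The complete graph has $c=2/(n-1)$, so Theorem 2 shows that $\sqrt n$ cannot be replaced by a smaller power of $n$.

Again it suffices to route a permutation. Let $k=\lceil\sqrt n\rceil$, and call $x$ a *hub* if $d_x\ge k$. A *walk* is a token with weight 1 on every edge that lives for $\lceil\log_2(2n)\rceil$ successive timers of mean $1/(nc)$.

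> **Algorithm 2: Deposit and fetch**
>
> 1. Each source launches $\lceil64k\ln n\rceil$ walks. Each walk deposits the message at its endpoint.
> 2. Each destination launches $k$ walks, called *requests*. At a hub $x$, a firing along $(x,y)$ becomes a query with probability $\min\{1,2/(kq_{xy})\}$. The request then asks $y$ for its message and stops, without moving. If its lifetime ends first, it queries its current node.
> 3. Each request retraces its path, which the visited nodes have recorded, and brings back the answer.

On the complete graph, this is essentially the $\sqrt n$-fold relay scheme of Neely and Modiano [11]. The stopping rule at hubs extends it to arbitrary graphs, because a request never crosses an edge that would be too slow to recross.

## VI. Faster Gossip for the Wilcoxon Statistic

Let the observations be divided into samples $S_1$ and $S_2$. The Wilcoxon statistic is
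$$W_n=\sum_{X_k\in S_1}r_k=U+\frac{|S_1|(|S_1|+1)}2,$$
where $U$ counts the pairs $(x,y)\in S_1\times S_2$ with $x>y$. In [1], it is computed from the ranks held by the nodes. For exact computation, this approach is polynomially suboptimal.

Call an algorithm *comparison-based* if it forwards $O(1)$ observations per contact and otherwise uses observations only by comparing two that are held at the same node.

**Theorem 4 (The statistic is easier than the ranks).** *On the complete graph, a comparison-based algorithm gives every node the exact value of $W_n$ w.h.p. in $\tilde O(n^{10/7})$ iterations. Every comparison-based algorithm that succeeds with probability $9/10$ needs $\Omega(n^{4/3})$ iterations.*

In this section, let $k=\lceil n^{3/7}\ln n\rceil$, and fix $k$ disjoint *classes* of $m=\lfloor n/k\rfloor$ nodes. To *mail* a letter to a class is to deliver it to an independent uniform member of that class.

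> **Algorithm 3: Exact Wilcoxon statistic**
>
> 1. Make each observation a coarse pivot with probability $k/(2n)$, and broadcast the pivots. Assign the resulting intervals to distinct classes.
> 2. Make each observation a fine pivot with probability $k^2/n$. Mail each fine pivot to the class of its interval and broadcast it there. This divides the intervals into *buckets*.
> 3. Mail $k$ copies of each observation, with its sample label, to its class.
> 4. For each bucket $B$, let $N_B$ count the pairs of copies that lie at the same node and whose observations form a pair in $B$ counted by $U$. Within each class, compute $N_B$, $|B\cap S_1|$ and $|B\cap S_2|$ by summation.
> 5. Round $mN_B/k^2$ to the nearest integer. Repeat Steps 3–4 $O(\log n)$ times, and take the majority value as the contribution of $B$ to $U$.
> 6. Each class broadcasts the contribution of its interval to $U$ and the two sample sizes in that interval. These numbers determine $W_n$.

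## VII. Conclusion

Up to logarithmic factors and an additive term $n^{3/2}$, the optimal time for exact gossip ranking is the inverse conductance, on every graph. The additive term is the price of random contacts, and dense graphs must pay it.

Several questions remain open. The bounds do not match on well-connected graphs of intermediate degree. The comparison complexity of the Wilcoxon statistic on the complete graph is located only between $n^{4/3}$ and $n^{10/7}$, up to logarithmic factors. We also do not know whether Theorem 1 can be attained without knowledge of the graph. Our algorithms use much more memory than GoRank and carry large logarithmic factors, so the improvements are asymptotic.

## VIII. Technical Appendix

### A. Proof of Lemma 1

Let $M=\tilde O(1)$ be the number of stages, and choose a common $D\ge\tau$ in (S3).

*Separating the stages.* At time zero, each node creates $\tilde O(\tau)$ blank tokens per stage. A blank of stage $j$ waits for $jN$ successive timers of mean $D$, and then starts its family. Here $N=\lceil C'M\ln n\rceil$ for a large constant $C'$.

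By Chernoff's bound for exponential variables, a delay differs from $jND$ by more than $ND/3$ with probability at most $2e^{-\Omega(N/M)}\le n^{-10}$. Outside an event of probability $n^{-2}$, every family therefore runs for time $D$ before the next stage begins. All tasks then end by a time $H=\tilde O(\tau)$, apart from the failures allowed in (S3).

*Bounding the load.* For the analysis, delete a family at the moment it would violate the bound in (S1). This changes the process with probability at most $Mn^{-3}$.

Each delay has density at most $1/D$. Moreover, the expected time integral of a load on $(x,y)$ is the expected number of firings divided by $q_{xy}$. By (S2), the started families of one stage thus have expected total load $\tilde O(1)$ at any fixed time. The waiting blanks contribute a further $\tilde O(\tau)/D=\tilde O(1)$ deterministically.

Let $\Lambda=\tilde O(1)$ dominate these two quantities and the bound in (S1). Conditionally on earlier stages, the families of a stage are independent. By Chernoff's bound, their total load exceeds $20\Lambda\log_2n$ with probability at most $n^{-20}$. At any fixed time and edge, the overall load therefore exceeds $L=21M\Lambda\log_2n$ with probability at most $Mn^{-20}$.

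*Implementation.* When $xy$ is activated, a fair coin selects a direction, say $(x,y)$. Node $x$ fires at most one token, choosing each with probability $\omega(y)/L$. If the load exceeds $L$, it scales these probabilities down.

By Poisson thinning, this is the ideal process slowed by a factor $2L$, except that firings are omitted at rate $q_{xy}(\text{load}-L)_+$ in ideal time. The expected number of omissions up to time $H$ is at most $H\cdot2n\cdot\tilde O(n^2)\cdot Mn^{-20}\le n^{-2}$. The two processes can be coupled to agree until the first omission. Finally, real time $2LH$ contains at most $4nLH$ iterations, except with exponentially small probability. ∎

### B. Proof of Lemma 2

*One layer.* Let $\sigma\in\{-1,0,1\}^n$ have sum zero. For every $S\subset V$,
$$\Big|\sum_{x\in S}\sigma_x\Big|\le\min\{|S|,n-|S|\}\le R\sum_{x\in S,\,y\notin S}q_{xy}.$$
By the max-flow min-cut theorem, there is an antisymmetric flow $F_\sigma$ with $|F_\sigma(x,y)|\le Rq_{xy}$ and $\sum_yF_\sigma(x,y)=\sigma_x$. Choose these flows so that $F_{-\sigma}=-F_\sigma$.

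In layer $\sigma$, the rate from $x$ to $y$ is $q_{xy}+F_\sigma(x,y)/(2R)$. At node $x$, this layer is entered from the base at rate $(2+\sigma_x)/(2R)$, and left for the base at rate $(2-\sigma_x)/(2R)$. The total rate out of its state over $x$ is $\nu_x+1/R$. Hence the generators restricted to layers $\sigma$ and $-\sigma$ are transposes of each other.

Let $P_\sigma(x,y)$ be $1+\sigma_x/2$ times the probability that an excursion entering layer $\sigma$ at $x$ leaves it at $y$. If $G_\sigma$ is the Green function of the layer, then
$$P_\sigma(x,y)=\frac{(2+\sigma_x)\,G_\sigma(x,y)\,(2-\sigma_y)}{4R},$$
so $P_{-\sigma}=P_\sigma^\top$. Thus $P_\sigma$ has row sums $1+\sigma_x/2$ and column sums $1-\sigma_y/2$. Define a Laplacian $\mathbf L_\sigma$ by
$$\xi^\top\mathbf L_\sigma\xi=\sum_{x,y}P_\sigma(x,y)(\xi_x-\xi_y)^2\le4\|\xi\|^2.$$

*Choosing the layers.* Given $\xi\perp\mathbf 1$, let $\eta$ be $\xi$ minus its median. Let $\sigma$ be $+1$ on the $\lfloor n/2\rfloor$ largest coordinates, $-1$ on the $\lfloor n/2\rfloor$ smallest, and $0$ on any remaining one. The marginals of $P_\sigma$ and the Cauchy–Schwarz inequality give
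$$\begin{aligned}\|\eta\|^2&=\sum_{x,y}P_\sigma(x,y)\big(\eta_x|\eta_x|-\eta_y|\eta_y|\big)\\&\le\sum_{x,y}P_\sigma(x,y)\,|\xi_x-\xi_y|\,(|\eta_x|+|\eta_y|)\le2\|\eta\|\sqrt{\xi^\top\mathbf L_\sigma\xi}.\end{aligned}$$
Hence $\xi^\top\mathbf L_\sigma\xi\ge\|\eta\|^2/4\ge\|\xi\|^2/4$.

Now let $\mathbf Y\succeq0$ satisfy $\mathbf Y\mathbf 1=0$ and $\operatorname{tr}\mathbf Y=1$, and draw $\xi\sim\mathcal N(0,\mathbf Y)$. Since $\mathbb E\|\xi\|^4\le3$, the Paley–Zygmund inequality gives $\|\xi\|^2\ge1/2$ with probability at least $1/12$. With probability at least $1-n^{-2}$, every $(\xi_x-\xi_y)^2$ is at most $8\ln n$ times its mean. A vector with both properties yields a $\sigma$ with $\operatorname{tr}(\mathbf L_\sigma\mathbf Y)\ge1/(64\ln n)$. By the minimax theorem, there is a distribution of $\sigma$ for which $\mathbb E\mathbf L_\sigma\succeq\mathbf I/(64\ln n)$ on $\mathbf 1^\perp$.

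We use the matrix Chernoff bound [19] in the following form. Consider a sum of independent positive semidefinite matrices of norm at most 4 and dimension at most $n$, whose mean has least eigenvalue $\mu$. Its least eigenvalue is below $\mu/2$ with probability at most $ne^{-\mu/32}$. Consequently, for $J=\lceil4096\ln^2n\rceil$, there are $\sigma_1,\dots,\sigma_J$ with $\sum_j\mathbf L_{\sigma_j}\succeq\mathbf I$ on $\mathbf 1^\perp$.

The chain consists of the $2J$ layers $\pm\sigma_j$ and a base layer with edge rates $q_{xy}$. Set $\tau'=7J\tau$. Transposing the killed generator just exchanges each layer $\sigma_j$ with $-\sigma_j$. Thus $\Gamma^\top$ equals $\Gamma$ up to this relabeling.

*Part (a).* The chain spends expected time $\tau$ in the base. It starts excursions at rate $2J/R$, and each has mean duration at most $2R$. Its expected lifetime is therefore at most $2R+\tau+4J\tau\le\tau'$. This bounds the row sums, and hence the column sums. The bounds on $\rho$ follow from $R\ge1/2$ and $\tau\ge1$.

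*Parts (b) and (c).* Watch the unkilled chain only while it is in the base. The result is a symmetric chain whose Laplacian $\mathcal L$ dominates $R^{-1}\sum_j\mathbf L_{\sigma_j}$, so its gap is at least $1/R$. On the base,
$$\Gamma=\int_0^\infty e^{-s/\tau}e^{-s\mathcal L}\,ds=\tau(\mathbf I+\tau\mathcal L)^{-1}.$$
Since $\tau\ge R$, this proves (c). For $s\ge\tau$, every entry of $e^{-s\mathcal L}$ is at least $1/n-e^{-s/R}\ge1/(2n)$. This proves (b) for base states. For other states, apply the strong Markov property at the first return to the base.

*Part (d).* The strong Markov property gives $\Gamma(a',a)\le\Gamma(a,a)$. Transposition then gives $\Gamma(a,a')\le\Gamma(a,a)$. The defining equation of $\Gamma$ implies
$$\sum_{a'}w(a,a')\big(\Gamma(a,a)-\Gamma(a',a)\big)\le1.$$
All terms are nonnegative. If $a$ lies over $x$, keep only its $d_x$ neighbors in the same layer, for which $w\ge1/(2d_x)$. By (a), $\Gamma(a,a)\le2+\tau'/d_x$. ∎

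### C. Proof of Lemma 3

Starting from $x$, the expected number of visits to $a$ is $\rho(a)\Gamma(x,a)h(a)/h(x)$. Averaging over $x$ and applying Lemma 2(a),(b) proves the first claim. In particular, the bridge has finite expected length.

Let $z_1,z_2,\dots$ be the tilts of its transitions. They telescope, so $\sum_i\ln z_i\le\ln(6n)$. At each visit, the expected contribution of the next step to $\sum_i1/z_i$ is $\sum_{a'}w(a,a')/\rho(a)\le1$. There is exactly one more visit than there are transitions. Therefore
$$\mathbb E\sum_i\Big(\ln z_i+\frac1{z_i}-1\Big)\le\ell.$$
Every summand is nonnegative, and exceeds $1/2$ when $z_i>4$. ∎

### D. Proof of Lemma 4

*Size of a family.* Consider a visit at which the rare transitions have total probability $p$, and let $0\le\theta<1$. The number of children of the seed is geometric, and its generating function at $1+\theta$ is $1/(1-p\theta)$. Independently, the walker is deleted with probability $p$. Since
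$$\frac{p+(1-p)/(1-\theta)}{1-p\theta}=\frac1{1-\theta},$$
induction on the number of visits and monotone convergence show that the total number $N$ of children of a walker satisfies $\mathbb E(1+\theta)^N\le1/(1-\theta)$.

Let $Z_j$ be the size of generation $j\le\gamma$. Iterating the map $\theta\mapsto\theta/(1-\theta)$ from $\theta=1/(\gamma+1)$ gives
$$\mathbb E(1+\theta)^{Z_j}\le1+\frac\theta{1-j\theta}\le2.$$
Thus $\mathbb P(Z_j\ge s(\gamma+1))\le2^{1-s}$. The total number $Z$ of walkers therefore satisfies $\mathbb EZ^2=\tilde O(1)$, and $Z=\tilde O(1)$ with probability at least $1-n^{-6}$.

*Condition (S1).* The initial token has weights $\tilde O(1)$, and a walker has weights at most 6. By (1), a seed at $a$ gives a rare transition the weight
$$\frac{Q(a,a')}{\tau'q_{xy}}\le\frac3{2\rho(a)}.$$
Its timer adds $1/(\tau'\nu_x)=\tilde O(1)/\rho(a)$.

A walker follows the bridge until it is deleted. If $a$ has a rare transition, the walker's number of visits to $a$ is therefore dominated by a geometric variable of mean $\rho(a)\Gamma(a,a)\le3\rho(a)$. This number is $O(\rho(a)\log n)$ except with probability $n^{-10}$. A union bound over states and walkers proves (S1).

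*Lineages.* A lineage follows a walker from visit to visit, and may pass from a visit to a child of the seed planted there. Such a child is born at $a'$, after a delay $s$, with intensity $Q(a,a')e^{-s/\tau'}/\tau'$. Every other transition is made with probability $Q(a,a')$.

Consequently, for any bridge path with at most $\gamma$ rare transitions, the expected number of lineages following it equals its probability under the bridge. This identity extends to waiting times if a rare transition is assigned an exponential delay of mean $\tau'$.

*Condition (S2).* Launch one family per message. Let $m(a)$ be the expected time spent at $a$ during initialization, plus the expected number of walker visits to $a$ divided by $\rho(a)$, summed over all families.

By Lemma 2(c), each initialization run starts with one token per node in expectation, and each bridge starts from a law bounded by $2/n$. Every node is the destination of one message. Lemmas 2(a) and 3 thus give
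$$m(a)\le\tau'\lceil\log_2n\rceil+12\frac{\tau'}\tau\sum_u\Gamma(a,u)=\tilde O(\tau).$$
Initialization, gentle transitions and seed timers at $a$ contribute $\tilde O(1)\,m(a)\,q_{xy}$ expected firings along $(x,y)$. For a steep or rare transition $(a,a')$, multiply the bound of Lemma 3 by $Q(a,a')$ and sum over destinations. The result is at most
$$12\frac{\tau'}\tau\,w(a,a')\sum_u\Gamma(a',u)=\tilde O(\tau)\,q_{xy}.$$
Summing over the layers and the $\tilde O(1)$ repetitions proves (S2).

*Condition (S3).* Suppose the gentle transitions at $a$ have total probability $p>0$. The walker then waits for them with probability $p$, for a mean time $1/(\rho(a)p)$. They contribute $1/\rho(a)$ per visit to the expected duration. A steep or rare transition has mean delay at most $\tau'$. By Lemma 3, initialization followed by the timed bridge has expected duration at most
$$D_0=\tau'\lceil\log_2n\rceil+12\tau'^2/\tau+2\ell\tau'=\tilde O(\tau).$$
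By Markov's inequality, with probability at least $1/2$ it ends by time $D=4D_0$ and uses at most $\gamma$ rare transitions.

Let $Z^*\le Z$ count the lineages that deliver by time $D$. The lineage identity gives $\mathbb EZ^*\ge1/2$, so
$$\mathbb P(Z^*>0)\ge\frac1{4\,\mathbb EZ^2}=\tilde\Omega(1).$$
With $\tilde O(1)$ independent families, a given message fails with probability at most $n^{-3}$. This proves (S3). ∎

### E. Proof of Lemma 5

Each $X_y$ takes at most two values. Since $t\le n^2$ and $b\ge\log_2n$, a history has a prefix-free encoding with two bits plus $8b$ bits per contact. Thus $\sum_yH(V_y(s))\le2n+16bt$.

The sequence $A=(A_s)$ is independent of the execution. Hence
$$I(\mathcal F_t;O)\le H(O\mid A)\le\sum_s\sum_y\beta H(V_y(s-1))\le K.$$
By the chain rule,
$$I(\mathcal F_t;O)\ge I(X;O)+\sum_sI(e_s;O_{>s}\mid\mathcal F_{s-1}).$$
The $s$-th summand equals $\sum_ep_e\,\mathbb E\,\varphi(\zeta_s(e))$. Each edge has two endpoints, so these summands add up to $\frac12\sum_u\kappa_u$. ∎

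### F. Proof of Lemma 6

Let the history of $u$ be real through iteration $s$ and simulated afterwards. Let $\Psi_s$ be the probability, over the simulation coins, that its final output is wrong. This is a function of $(X,V_u(s),O_{>s})$. We have $\mathbb E\Psi_t^2=\mathrm{err}_u$, because $\Psi_t\in\{0,1\}$. Also $\mathbb E\Psi_0^2\ge\mathrm{sim}_u^2$.

Condition on $\mathcal H=(\mathcal F_{s-1},O_{>s})$. Let $\psi_0$ be the value of $\Psi_s$ if $u$ is idle at iteration $s$, and $\psi_y$ its value if $e_s=uy$. These values are determined by $\mathcal H$. Write $\Delta_y=\psi_y-\psi_0$ and $\zeta_y=\zeta_s(uy)$. Then
$$\mathbb E[\Psi_s^2\mid\mathcal H]=\psi_0^2+\sum_yp_{uy}\zeta_y(\psi_y^2-\psi_0^2).$$

The draw $A_s$ is independent of $\mathcal H$. If $A_s$ is a neighbor $y$ of $u$, then $\Psi_{s-1}=\psi_0+\alpha_y\Delta_y$. Otherwise $\Psi_{s-1}=\psi_0$. Since $\beta\alpha_y=p_{uy}$,
$$\mathbb E[\Psi_{s-1}^2\mid\mathcal H]=\psi_0^2+\sum_yp_{uy}\big(\psi_y^2-\psi_0^2-(1-\alpha_y)\Delta_y^2\big).$$
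Subtract, and use $\alpha_y\le1/2$ and $\psi_0,\psi_y\in[0,1]$:
$$\begin{aligned}\mathbb E[\Psi_{s-1}^2-\Psi_s^2\mid\mathcal H]&\le\sum_yp_{uy}\Big(2|\zeta_y-1||\Delta_y|-\tfrac12\Delta_y^2\Big)\\&\le2\sum_yp_{uy}\min\{(\zeta_y-1)^2,|\zeta_y-1|\}\le6\sum_yp_{uy}\varphi(\zeta_y).\end{aligned}$$
The last step uses the standard inequality $\varphi(1+v)\ge v^2/(2+2v/3)$ for $v\ge-1$. Take expectations and sum over $s$. ∎

### G. Proof of Theorem 3

Take $c$ to be known. A lower estimate within a constant factor works in the same way. Let $\theta=\lceil\log_2(2n)\rceil/(nc)$ be the mean lifetime of a walk. We show that deposit and fetch are stages of cost $k\theta$.

During one timer, a walk moves by a symmetric stochastic kernel whose nontrivial eigenvalues lie in $[0,1/2]$. Its endpoint therefore equals each node with probability between $1/(2n)$ and $3/(2n)$.

If one walk starts at every node, their total expected occupation time at each node is $\theta$. They fire $O(\theta)q_{xy}$ times along $(x,y)$ in expectation, timers included, since $nc\le4$. The outward trip of a request is a prefix of a walk, and its return uses the same edges. This proves (S2). Each family has a single token with weights $O(1)$, so (S1) holds. All deposits end within time $O(\theta)$ except with probability $n^{-3}$.

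Every edge crossed by a request has $q_{xy}\ge1/k$, so it can be recrossed in mean time at most $k$. Jumps from $x$ to nodes of degree at least $d_x/2$ have total rate at most 3. Every other jump at least halves the degree. A walk thus makes at most $(1+3\theta)(1+\log_2n)$ jumps in expectation. Hence a request returns within some $D=\tilde O(k\theta)$ with probability at least $3/4$.

At a hub, the query rate toward $y$ is $\min\{q_{xy},2/k\}$, and these rates sum to at least 1. A given node is therefore the one queried with probability at most $2/k+3/(2n)\le4/k$.

Expose the requests of one destination in turn, counting only those that return in time. While they have queried fewer than $k/8$ distinct nodes, the next request adds a new node with probability at least $1/4$. They thus query at least $k/8$ nodes, except with probability $e^{-k/32}$. This proves (S3).

The deposits are independent of the requests. They all miss the queried nodes with probability at most
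$$\Big(1-\frac k{16n}\Big)^{64k\ln n}\le n^{-4}.$$
Lemma 1 and the reduction in Section III give $\tilde O(nk\theta)=\tilde O(\sqrt n/c)$ iterations. ∎

### H. Proof of Theorem 4

*Mailing.* Suppose each node sends $\tilde O(k)$ letters and each class is addressed by $\tilde O(n)$ letters. A letter first goes to a uniform relay: it stays with probability $1/n$, and otherwise takes one step with all weights 1. It then goes to a uniform member of its class. If the relay belongs to the class, the letter stays with probability $1/m$. Otherwise it gives weight 1 to the other members and takes one step.

Here $q_{xy}=2/(n-1)$, and each hop has rate $\Omega(1/k)$. The expected number of firings along an edge is
$$\frac{\tilde O(k)}n+\frac{\tilde O(n)}{nm}=\tilde O(k)\,q_{xy}.$$
A round of mailing is therefore a stage of cost $k$. The first hop alone sends letters to uniform nodes of the whole network.

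We use two published facts about at most $n$ parties that send messages to uniformly random parties in rounds. For any fixed $C$, each holds with failure probability $n^{-C}$ after $O(\log n)$ rounds. First, a rumor reaches all parties [20]. Second, Push-Sum computes a sum of nonnegative numbers to relative accuracy $n^{-C}$ [5]. For polynomially bounded integers, its messages are dyadic numbers of $O(\log n)$ bits, and rounding gives the exact sum.

*Upper bound.* Standard sampling bounds show that the following hold except with probability $n^{-2}$:

- There are at most $k$ intervals.
- Each interval contains $\tilde O(n/k)$ observations and $\tilde O(k)$ fine pivots.
- Each bucket contains at most $s=O(nk^{-2}\log n)$ observations.

Run one instance of rumor spreading or Push-Sum for each pivot, bucket counter and final summary. Every step of Algorithm 3 then takes $\tilde O(1)$ rounds of mailing within the stated budgets.

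Let $U_B\le s^2$ be the contribution of bucket $B$. The variable $N_B$ is a sum of $k^2U_B$ indicators that two given copies land together. Each has mean $1/m$. They are pairwise independent, because the locations are independent and uniform. Hence $mN_B/k^2$ has mean $U_B$ and variance at most
$$\frac{ms^2}{k^2}=O\!\left(\frac{n^3\log^2n}{k^7}\right)\le\frac1{16}.$$
By Chebyshev's inequality, rounding gives $U_B$ with probability at least $3/4$. All the majority votes are then correct except with probability $n^{-2}$. Pairs in different buckets are counted exactly from the sample sizes. Lemma 1 gives $\tilde O(nk)=\tilde O(n^{10/7})$ iterations.

*Lower bound.* Take $X_j=j$, and let $S_1$ consist of the observations at odd nodes. We may assume $t\ge n$. The total number of pairs consisting of an observation and a node that ever holds it is $O(t)$. For some $\alpha=O(t/n)$, at most $n/30$ observations therefore reach more than $\alpha$ nodes. By averaging, there is a $j$ such that, with probability at least $9/10$, neither $X_{2j-1}$ nor $X_{2j}$ does so.

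These two observations can first come together only at a contact between a holder of one and a holder of the other. While each has at most $\alpha$ holders, this has probability $O(\alpha^2/n^2)$ per iteration. They are thus compared with probability at most $1/10+O(t^3/n^4)$. This is below $1/5$ when $t$ is a sufficiently small multiple of $n^{4/3}$.

Exchanging the two values changes $W_n$ by one, and leaves the execution unchanged unless they are compared. On one of the two inputs, the algorithm therefore errs with probability at least $2/5$. ∎
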